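# NONLINEAR MAPS PRESERVING SELF-EQUILIBRATED SETS IN DUAL VECTOR SPACES: RIGIDITY AND ITS TWO EXCEPTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set is self-equilibrated when its barrier cone is a linear subspace. We classify, up to their action on barrier cones, all maps into a sequentially complete space which send self-equilibrated sets to self-equilibrated sets. Neither continuity nor injectivity is assumed.

Such a map acts on barrier cones as a linear operator does, unless it depends essentially on only one or two variables. It follows that the family of its self-equilibrated subsets determines a Fréchet space up to linear homeomorphism.

Rigidity fails in the plane. We characterize the transformations of directions which occur there by a countable, pointwise form of quasisymmetry.

*Mathematics Subject Classification.* 46A55, 46B80, 52A07, 30L10.

*Key words and phrases.* Self-equilibrated set, self-equilibrated function, barrier cone, nonlinear preserver, quasisymmetric map.

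## 1. INTRODUCTION AND NOTATIONS

Ernst, Théra and Volle [7] call a set *self-equilibrated* if each continuous linear form which is bounded above on it is bounded on it. They use this notion, and a companion notion for functions, to decide whether a function is bounded below. Boundedness below is unaffected by a change of variables, however irregular. This suggests a question which, as far as we know, has not been raised: *which nonlinear maps preserve self-equilibrated sets and functions?*

Many maps do. If $T$ is a continuous linear operator, then
$$F(x)=\lambda(x)Tx+b(x) \tag{1}$$
is an example whenever $b$ is bounded and $0<\inf\lambda\le\sup\lambda<+\infty$. The functions $b$ and $\lambda$ need not even be measurable. It is thus unclear how much of the linear structure can be recovered from the self-equilibrated sets.

Rigidity results of three kinds are close to this question. The first is the fundamental theorem of affine geometry, of which refined versions are found in [2] and [5]:

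(■) a bijection of $\mathbb R^n$, $n\ge2$, which maps lines onto lines is affine.

The second goes back to Mackey [10], and has counterparts for the order structure of convex functions ([1], [4]):

(●) a real normed space is determined up to isomorphism by its lattice of closed subspaces.

Both rely on exact incidence, which a bounded perturbation destroys. The third kind, called pattern rigidity (see [11, Section 7] and [12]), tolerates bounded errors:

(◆) a quasi-isometry of $\mathbb R^n$ which coarsely respects a sufficiently large family of affine foliations lies at bounded distance from an affine map.

This requires uniform metric control, which is absent from our problem. Formula (1) also shows that the conclusion of (◆) is too much to expect. The appropriate conclusion is that $F(S)$ and $T(S)$ have the same barrier cone for *every* set $S$. We then call $F$ and $T$ equivalent.

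The main result of Section 2 (Theorem 1) can be phrased as follows:

(★) let $F$ preserve self-equilibrated sets and take its values in a sequentially complete space. If $F$ is unbounded on each line through the origin of some three-dimensional subspace, then $F$ is equivalent to a weakly continuous linear operator.

Theorem 2 treats bijections. Preserving self-equilibrated sets in both directions turns out to be the same as preserving self-equilibrated functions in both directions. It is also the same as requiring that the map and its inverse send each half-space *into* some half-space. Between sequentially complete spaces of dimension at least three, this purely qualitative condition produces a linear isomorphism. Corollary 1 draws the consequences for the isomorphism of Fréchet spaces and the embedding of Banach spaces. In Banach spaces, Proposition 2 shows that a map as in (★) has the form (1) on a conical neighbourhood of each point of a dense open set.

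Section 3 completes the classification (Theorem 3). There are two exceptional families, one made of curves and the other of maps of the plane. A map of the second family transforms directions by means of an increasing function, and Theorem 4 determines exactly which functions occur. All quasisymmetric homeomorphisms do, including the singular ones, while some homeomorphisms do not. The last section discusses the hypotheses.

### 1.1. Definitions and notations.

Throughout, $(X,Y)$ and $(Z,W)$ are separated dual pairs of real vector spaces. Elements of $Y$ and $W$ are regarded as functions on $X$ and $Z$. We call $Z$ *sequentially complete* if it is so for some locally convex topology compatible with the duality. Fréchet spaces are always paired with their topological duals, and "bounded" means weakly bounded.

We write $[f\le r]$ for $\{x:f(x)\le r\}$. A *half-space* of $X$ is a set $[y\le r]$ with $y\in Y\setminus\{0\}$. The barrier cone of $S\subset X$, and the cone of growth directions of an extended-real-valued function $\Phi$ on $X$, are
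$$\mathcal B(S)=\{y\in Y:\sup_S y<+\infty\},\qquad G_\Phi=\bigcap_{r\in\mathbb R}\mathcal B([\Phi\le r]).$$
Following [7], $S$ is self-equilibrated if $\mathcal B(S)=-\mathcal B(S)$, and $\Phi$ is self-equilibrated if $G_\Phi=-G_\Phi$. No convexity is required.

**Definition 1.** A map $F:X\to Z$ is a *preserver* if $F(S)$ is self-equilibrated whenever $S$ is.

**Definition 2.** Two real functions $f,g$ on the same set are *equivalent*, written $f\sim g$, if they are bounded above on the same subsets and bounded below on the same subsets. Two maps $F,G$ into $Z$ are equivalent if $w\circ F\sim w\circ G$ for all $w\in W$, that is, if $\mathcal B(F(S))=\mathcal B(G(S))$ for all $S$.

Equivalence is preserved by composition on the right with any map, and by addition of a bounded map. It may be checked separately on finitely many sets covering the domain. By extraction of subsequences, $f\sim g$ holds if and only if, along every sequence,
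$$g\text{ bounded}\Rightarrow f\text{ bounded},\qquad g\to\pm\infty\Rightarrow f\to\pm\infty. \tag{2}$$

We use Farkas' lemma in the following form: a linear form bounded above on $[y_1\le0]\cap[y_2\le0]$ belongs to $\mathbb R_+y_1+\mathbb R_+y_2$. In particular, equivalent linear forms are positive multiples of each other.

## 2. PRESERVERS OF RANK AT LEAST THREE: A RIGIDITY THEOREM

A map $F$ is a preserver exactly when all the functions $w\circ F:X\to\mathbb R$ are. We therefore start with real functions.

**Lemma 1.** *Let $f:X\to\mathbb R$ be such that each of the sets $[f\le r]$ and $[f\ge r]$ lies in a half-space. Then some $y\in Y\setminus\{0\}$ is bounded above on every $[f\le r]$ and bounded below on every $[f\ge r]$.*

*Proof of Lemma 1:* Choose half-spaces $[p_r\le a_r]\supset[f\le r]$ and $[q_r\ge b_r]\supset[f\ge r]$. If $s\le r$, then $[p_r\le a_r]$ and $[q_s\ge b_s]$ cover $X$. So $q_s$ is bounded below on $[p_r>a_r]$, and is a positive multiple of $p_r$. Hence all the forms $p_r,q_s$ are positive multiples of $y=p_0$. □

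**Proposition 1.** *A function $f:X\to\mathbb R$ is a preserver if and only if $f\sim y$ for some $y\in Y$.*

*Proof of Proposition 1:* Sufficiency follows from the definitions. Let $f$ be a preserver. If $f$ is bounded, take $y=0$. Otherwise $f$ is unbounded on both sides, because $X$ is self-equilibrated. Each of the sets $[f\le r]$ and $[f\ge r]$ then has an image bounded on one side only. These sets are therefore not self-equilibrated, and their barrier cones are not $\{0\}$. Let $y$ be given by Lemma 1.

It remains to show that $f$ is bounded below on each $[y\ge c]$ and bounded above on each $[y\le c]$. As $y$ is bounded below on $[f\ge0]$, some hyperplane $[y=a]$ lies in $[f<0]$. Put
$$S=[y=a]\cup\big([y\ge c]\cap[f\le0]\big).$$
The form $y$ is bounded on $S$, and $S$ contains $[y=a]$. Thus $\mathcal B(S)=\mathbb Ry$, and $S$ is self-equilibrated. Since $f\le0$ on $S$, the function $f$ is bounded below on $S$, and hence on $[y\ge c]$. The other bound follows on replacing $(f,y)$ by $(-f,-y)$. □

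Given a preserver $F:X\to Z$, write $w\rhd y$ when $w\circ F\sim y$. Each $w\in W$ corresponds in this way to some $y\in Y$, unique up to a positive factor. Moreover, $w\rhd y$ implies $tw\rhd ty$ for all real $t$. We denote by $N$ the subspace of those $w$ for which $w\circ F$ is bounded, that is, $w\rhd0$.

**Definition 3.** The *rank* of a preserver is the dimension of the span of $\{y\in Y:w\rhd y\text{ for some }w\}$.

The set $F(\mathbb Rx)$ is bounded if and only if all these forms $y$ vanish at $x$. So the unboundedness hypothesis in (★) says precisely that the rank is at least three.

**Lemma 2.** *Suppose that $w_1\rhd y_1$, $w_2\rhd y_2$ and $w_1+w_2\rhd y$. Then $y=s_1y_1+s_2y_2$ with $s_1,s_2\ge0$. If $y_1,y_2$ are linearly independent, then $s_1,s_2>0$.*

*Proof of Lemma 2:* On $[y_1\le0]\cap[y_2\le0]$ both functions $w_i\circ F$ are bounded above. So is $y$, and Farkas' lemma applies. If $s_2=0$, the first assertion applied to $w_2=(w_1+w_2)+(-w_1)$ gives $y_2\in\mathbb Ry_1$. The case $s_1=0$ is symmetric. □

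In particular, if $w_i\rhd y_i$, then any linear combination of the $w_i$ corresponds to a linear combination of the $y_i$. The rank is therefore at most $\dim W$.

**Lemma 3.** *Let $Z$ be sequentially complete, and let $\xi$ be a linear form on $W$ whose kernel is the barrier cone of a set $C\subset Z$. Then there is $z\in Z$ with $\xi(w)=w(z)$ for all $w\in W$.*

*Proof of Lemma 3:* We may assume that $\xi(w_0)=1$ for some $w_0$. Choose $c_n\in C$ with $w_0(c_n)\ge n$, and put $z_n=c_n/w_0(c_n)$. For each $w$, both forms $\pm(w-\xi(w)w_0)$ belong to $\mathcal B(C)$. Hence there is $M(w)$ such that
$$|w(z_n)-\xi(w)|\le M(w)/n\qquad\forall n\ge1.$$
The set $\{n(z_n-z_m):m\ge n\}$ is thus weakly bounded, and so bounded for every compatible topology. It follows that $(z_n)$ is a Cauchy sequence. Its limit is the required point. □

**Theorem 1.** *Let $Z$ be sequentially complete. Every preserver $F:X\to Z$ of rank at least three is equivalent to a weakly continuous linear operator $T:X\to Z$, which is unique up to a positive factor.*

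*Proof of Theorem 1:* We first select $y$ linearly in $w$. This part adapts the classical proof of the fundamental theorem of projective geometry (compare [8]).

Call *couple* an element $(w,y)$ of $W\times Y$ with $w\rhd y$. Call couples *independent* when their second components are linearly independent. Two independent couples are *matched* if their sum is a couple. By Lemma 2, if $p$ and $(w,y)$ are independent couples, there is exactly one $s>0$ for which $(w,sy)$ is matched with $p$.

*Claim. If $p_1,p_2,p_3$ are independent couples and $p_1$ is matched with both $p_2$ and $p_3$, then $p_1+p_2+p_3$ and $p_2+p_3$ are couples.*

Write $p_i=(w_i,y_i)$, and let $w_1+w_2+w_3\rhd y$. By Lemma 2, $y$ is a positive combination of $y_1+y_2$ and $y_3$, and also of $y_1+y_3$ and $y_2$. So $y$ is a positive multiple of $y_1+y_2+y_3$. Next, $w_2+w_3\rhd sy_2+ty_3$ with $s,t>0$. This form lies in the span of $y_1$ and $y_1+y_2+y_3$, whence $s=t$. The claim is proved.

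Choose three independent couples $e_1,e_2,e_3$, scaled so that $e_2$ and $e_3$ are matched with $e_1$. By the claim they are pairwise matched. Suppose that a couple $p$ is matched with $e_i$ and independent of $e_j$, where $j\ne i$. Then $p$ is matched with $e_j$. Indeed, if $e_i,p,e_j$ are independent, the claim applies directly. Otherwise, with $k$ the third index, it applies first to $(e_i,p,e_k)$ and then to $(e_k,p,e_j)$.

For $w\notin N$ there is consequently a unique couple $(w,Aw)$ matched with every $e_i$ of which it is independent. For $w\in N$ put $Aw=0$.

Let us prove that $A(w+w')=Aw+Aw'$. This is clear if $w$ or $w'$ lies in $N$, since adding a bounded function affects no equivalence. If $p=(w,Aw)$ and $p'=(w',Aw')$ are independent, some $e_i$ forms an independent triple with them. By the claim, $p+p'$ is a couple matched with $e_i$, as required. Finally, suppose that $Aw$ and $Aw'$ span the same line $L$. Then $A(w+w')\in L$. Choosing $v$ with $Av\notin L$, we obtain from the preceding cases
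$$Av+A(w+w')=A(v+w+w')=A(v+w)+Aw'=Av+Aw+Aw'.$$

For $w\notin N$ we have $A(tw)=\sigma(t)Aw$, where $\sigma$ is additive, positive on $(0,+\infty)$, and satisfies $\sigma(1)=1$. Hence $\sigma(t)=t$, and $A$ is linear.

For $x\in X$, the cone $\mathcal B(F(\mathbb Rx))$ is the kernel of the linear form $w\mapsto(Aw)(x)$. Lemma 3 yields $Tx\in Z$ with $w(Tx)=(Aw)(x)$ for all $w$. The map $T$ is linear and weakly continuous, and $F\sim T$.

Suppose that $F\sim T'$ for another such operator. After a positive rescaling of $T'$, the couples $(w,w\circ T')$ include $e_1$. Any two of them which are independent are matched. So they also include $e_2$ and $e_3$, and $w\circ T'=Aw$ for all $w$. □

We can now describe the changes of variables under which the notions of [7] are invariant.

**Theorem 2.** *For a bijection $F:X\to Z$, the following are equivalent:*

*(i) $F$ and $F^{-1}$ are preservers;*

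*(ii) an extended-real-valued function $\Phi$ on $Z$ is self-equilibrated if and only if $\Phi\circ F$ is;*

*(iii) $F$ and $F^{-1}$ map each half-space into a half-space.*

*If $X$ and $Z$ are sequentially complete and $\dim X\ge3$, these conditions are also equivalent to:*

*(iv) $F$ is equivalent to a linear bijection $T$ such that $T$ and $T^{-1}$ are weakly continuous.*

*Proof of Theorem 2:* Assume (i), and let $w\rhd y$. As $[\Phi\le r]=F([\Phi\circ F\le r])$, we have $w\in G_\Phi$ if and only if $y\in G_{\Phi\circ F}$. So $G_\Phi$ is symmetric whenever $G_{\Phi\circ F}$ is. The same argument for $F^{-1}$ gives (ii). Conversely, (ii) applied to indicator functions gives (i).

Under (i), if $w\ne0$ and $w\rhd y$, then $y\neq0$, and $y$ is bounded above on $F^{-1}([w\le r])$. By symmetry, (iii) follows.

Assume (iii), and let $w\ne0$. Lemma 1 applied to $w\circ F$ gives a form $y\ne0$. Applied to $y\circ F^{-1}$, it gives $w'\ne0$ bounded above on each $F([y\le r])$ and bounded below on each $F([y\ge r])$. Since $[w\le0]\subset F([y\le r])$ for some $r$, the form $w'$ is a positive multiple of $w$. The properties of $y$ and $w'$ together now say that $w\circ F\sim y$. So $F$, and likewise $F^{-1}$, is a preserver.

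Clearly (iv) implies (i). Assume (i). For each $y\in Y$ we have $y\circ F^{-1}\sim w$ for some $w$, and then $w\rhd y$. Together with the symmetric statement, this gives
$$\dim Y=\operatorname{rank}F\le\dim W=\operatorname{rank}F^{-1}\le\dim Y. \tag{3}$$
Under the additional hypotheses, Theorem 1 gives $F\sim T$ and $F^{-1}\sim T'$. For every $y\in Y$,
$$y=y\circ F^{-1}\circ F\sim y\circ T'\circ F\sim y\circ T'T.$$
By the uniqueness in Theorem 1, $T'T$ is a positive multiple of the identity. The same is true of $TT'$, which proves (iv). □

**Corollary 1.** *(a) Two Fréchet spaces are linearly homeomorphic if and only if some bijection between them preserves self-equilibrated sets in both directions.*

*(b) A Banach space $X$ is isomorphic to a subspace of a Banach space $Z$ if and only if there is a map $F:X\to Z$ such that $F(S)$ is self-equilibrated exactly when $S$ is.*

*Proof of Corollary 1:* Weakly continuous operators between Fréchet spaces are continuous. So (a) follows from Theorem 2, and from (3) in dimension at most two.

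In (b), an isomorphic embedding has the stated property because its adjoint is onto. Conversely, let $F$ have this property. For $x\ne0$ the set $F(\mathbb R_+x)$ is not self-equilibrated, hence is unbounded. Thus $\operatorname{rank}F\ge\min(3,\dim X)$. If $\dim X\le2$, this gives $\dim Z\ge\dim X$, and we are done.

Otherwise $F\sim T$ for a continuous operator $T$. If $T$ were not an isomorphic embedding, it would be bounded on some unbounded set $S$. Take $y$ unbounded above on $S$. Then $S\cap[y\ge0]$ is not self-equilibrated, although its image under $F$ is bounded. This is a contradiction. □

In Banach spaces, equivalence with an operator can be turned into an estimate.

**Proposition 2.** *Let $X,Z$ be Banach spaces, and let $F$ and $T$ be as in Theorem 1. Every nonempty open subset of $X$ contains an open ball $U$ such that, on the cone $(0,+\infty)U$, the map $F$ has the form (1), with $b$ bounded and $0<\inf\lambda\le\sup\lambda<+\infty$.*

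*Proof of Proposition 2:* For $u\notin\ker T$, put $d_u(z)=\operatorname{dist}(z,\mathbb R_+Tu)$. This is continuous in $u$.

The function $d_u$ is bounded on a set $C$ if and only if $\mathcal B(C)\supset\{w:w(Tu)\le0\}$. Indeed, under this inclusion, the uniform boundedness principle in $Z/\mathbb RTu$ places $C$ within bounded distance of $\mathbb RTu$. A form with $w(Tu)<0$ then bounds the coefficient of $Tu$ from below. The converse is immediate.

Hence $d_u\circ F$ and $d_u\circ T$ are bounded on the same sets. With the convention $\sup\emptyset=0$, the functions
$$M(u)=\sup\{d_u(F(x)):d_u(Tx)<1\},\qquad M_j(u)=\sup\{d_u(Tx):d_u(F(x))<j\}$$
are thus finite and lower semi-continuous on the dense open set $X\setminus\ker T$. Baire's theorem, used twice, gives constants $k,k'$ and a ball $B(u_0,2r)$ in the prescribed open set on which $M<k$ and $M_{k+1}\le k'$.

Choose $v$ with $\|Tv\|=1$ and $Tv\notin\mathbb RTu_0$. After decreasing $r$, there is $c>0$ such that
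$$\|\alpha Tu+\beta Tv\|\ge c(|\alpha|+|\beta|)\qquad\forall u\in U=B(u_0,r),\ \forall\alpha,\beta\in\mathbb R.$$

Let $x=su$ with $u\in U$ and $s>0$. As $M(u)<k$, we may write $F(x)=\lambda Tx+b$ with $\lambda\ge0$ and $\|b\|<k$. Let $\rho>0$, and suppose that $s\ge\rho\max(1,\|v\|/r)$. Then $u'=u+\rho v/s$ lies in $B(u_0,2r)$, and
$$\delta:=d_{u'}(Tx)=\inf_{\tau\ge0}\|(1-\tau)sTu-\tau\rho Tv\|\in[c\rho,\rho],\qquad|d_{u'}(F(x))-\lambda\delta|<k.$$
For $\rho=1/2$ we get $d_{u'}(F(x))<k$, so that $\lambda\le4k/c$. For $\rho=(k'+1)/c$ we get $d_{u'}(F(x))\ge k+1$, so that $\lambda\ge c/(k'+1)$.

These bounds hold for all $s$ beyond a fixed threshold. On the rest of the cone both $T$ and $F$ are bounded, and we take $\lambda=1$ there. □

**Example 1.** Formula (1) need not hold globally. In $\mathbb R^3$, put $F(n^2,n,0)=(n^4,n^2,0)$ for integers $n\ge1$, and $F(x)=x$ elsewhere. Along the two sequences $(n^2,n,0)$ and $(n^4,n^2,0)$, any linear form either vanishes on both or has the same infinite limit on both. So $F$ is equivalent to the identity, although $\|F(x)\|/(1+\|x\|)$ is unbounded.

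## 3. PRESERVERS OF LOW RANK: THE COMPLETE CLASSIFICATION

**Definition 4.** Let $h:\mathbb R\to\mathbb R$ be strictly increasing. A map $(f_1,f_2):\mathbb R^2\to\mathbb R^2$ *realizes* $h$ if, as functions of $x=(x_1,x_2)$,
$$f_2\sim x_2\qquad\text{and}\qquad f_1+tf_2\sim x_1+h(t)x_2\quad\forall t\in\mathbb R. \tag{4}$$

By Proposition 1, such a map is a preserver. It is determined by $h$ up to equivalence, and it is equivalent to a linear map only if $h$ is affine.

**Definition 5.** A compact set $E\subset\mathbb R$ is *tame* for $h$ if $h|_E$ is continuous and if, for every $b\in E$ and all sequences $a_k\ne c_k$ in $E$,
$$\sup_k\frac{|b-a_k|}{|c_k-a_k|}<+\infty\iff\sup_k\frac{|h(b)-h(a_k)|}{|h(c_k)-h(a_k)|}<+\infty. \tag{5}$$
A strictly increasing function $h$ is *admissible* if $\mathbb R$ is a countable union of tame compact sets.

If $b$ were allowed to vary with $k$, condition (5) would be the usual quasisymmetry of $h|_E$ (see [9, Chapter 10]).

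**Theorem 3.** *Let $Z$ be sequentially complete. A map $F:X\to Z$ is a preserver if and only if it is equivalent to a map of one of the following types:*

*(a) a weakly continuous linear operator;*

*(b) $\gamma\circ y$, where $y\in Y$ and $\gamma:\mathbb R\to Z$ is such that each $w\circ\gamma$ is equivalent to one of the functions $0$, $t$, $-t$;*

*(c) $x\mapsto\sum_{i=1}^2f_i(y_1(x),y_2(x))\,z_i$, where $y_i\in Y$, $z_i\in Z$, and $(f_1,f_2)$ realizes an admissible function.*

The curve $t\mapsto(t,t^3)$ is of type (b). It is not equivalent to a linear map, since its range has barrier cone $\{0\}$. Theorem 3 is proved in Subsection 3.2, after the planar problem has been solved.

### 3.1. Preservers of the plane.

**Theorem 4.** *A strictly increasing function $h:\mathbb R\to\mathbb R$ is realized by some map if and only if it is admissible.*

*Proof of Theorem 4:* We write
$$\alpha_x(t)=x_1+h(t)x_2,\qquad\beta_x(t)=f_1(x)+tf_2(x).$$

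*Necessity.* For integers $n,m\ge1$, let $E_{n,m}$ be the set of those $t\in[-n,n]$ such that, for all $x$,
$$|\alpha_x(t)|<1\Rightarrow|\beta_x(t)|\le n,\qquad|\alpha_x(t)|>m\Rightarrow|\beta_x(t)|\ge n+1. \tag{6}$$
By (4), these sets cover $\mathbb R$. We show that each $E=E_{n,m}$ is compact and tame.

Fix any $b\in\mathbb R$. For $a\ne c$ in $E$, put
$$\rho=\frac{b-a}{c-a},\qquad\rho'=\frac{h(b)-h(a)}{h(c)-h(a)}.$$
Given $\tau>0$, let $x$ solve $\alpha_x(a)=0$ and $\alpha_x(c)=\tau$. Then
$$\alpha_x(b)=\tau\rho',\qquad\beta_x(b)=\beta_x(a)+\rho\,(\beta_x(c)-\beta_x(a)).$$
For $\tau=1/2$, (6) gives $|\beta_x(b)|\le n+2n|\rho|$. By (4) at $t=b$, it follows that $\rho'$ stays bounded when $\rho$ does. For $\tau=m+1$, (6) gives $|\beta_x(b)|\ge|\rho|-n$, so $\rho$ stays bounded when $\rho'$ does. Thus (5) holds for every real $b$.

Let $a_k\in E$ converge to $b$. We claim that $h(a_k)\to h(b)$. By passing to subsequences, it suffices to treat a monotone sequence with $0<|a_{k+1}-b|\le|a_k-b|/2$. Then (5), with $c_k=a_{k+1}$, gives
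$$|h(b)-h(a_k)|\le C\,|h(a_{k+1})-h(a_k)|.$$
The right-hand side tends to zero, because $(h(a_k))$ is monotone and bounded. This proves the claim. Both implications in (6) now pass to the limit, so $b\in E$. Hence $E$ is compact and $h|_E$ is continuous.

*Sufficiency.* We first observe that a finite disjoint union $K$ of tame compact sets is tame. Indeed, $h$ is a homeomorphism of $K$ onto $h(K)$. Suppose that one ratio in (5) is bounded while the other tends to infinity. Then both denominators tend to zero, and the bounded ratio forces $a_k,c_k\to b$. Eventually $a_k$, $c_k$ and $b$ lie in the same piece, a contradiction.

If the tame compact sets $E_j$ cover $\mathbb R$, the sets
$$K_n=\bigcup_{j\le n}\{t\in E_j:\operatorname{dist}(t,E_1\cup\dots\cup E_{j-1})\ge1/n\}$$
therefore form an *increasing* cover of $\mathbb R$ by tame compact sets. For $c\in K_n$, tameness at the point $c$ allows us to choose a real number $\omega(c,n)\ge n(1+\operatorname{diam}K_n)$ such that, for all $a\ne b$ in $K_n$,
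$$|h(c)-h(a)|\le2n|h(b)-h(a)|\ \Rightarrow\ \omega(c,n)\,|b-a|\ge4n\,|c-a|. \tag{7}$$

On the region $\{|x_1|\ge x_2^2\}$ put $F(x)=x$. Relations (4) hold there, since all the forms $x_1+sx_2$ are equivalent to $x_1$ on this region. It remains to define $F=(f_1,f_2)$ on
$$R=\{x:x_2>0,\ |x_1|<x_2^2\},$$
for we may then put $F(x)=-F(-x)$ on $-R$.

Let $x\in R$. The function $\alpha_x$ is strictly increasing. The function
$$\nu_x(t)=\max\big(|\alpha_x(t)|,\ \min\{j:t\in K_j\}\big)$$
has compact sublevel sets, so it attains its minimum at some point $a=a(x)$. Put $n_x(t)=\lceil\nu_x(t)\rceil$. By minimality, for every $t$,
$$a,t\in K_{n_x(t)},\qquad|\alpha_x(a)|\le n_x(t),\qquad|\alpha_x(t)|\le n_x(t). \tag{8}$$
Define $F(x)$ by prescribing the affine function $\beta_x$:
$$\beta_x(t)=\alpha_x(a)+m(x)(t-a),\qquad m(x)=\inf_{s\ne a}\frac{\omega(s,n_x(s))}{|s-a|}.$$
By (8), $m(x)\ge1$. We may thus choose $c=c(x)\ne a$ such that, with $n=n_x(c)$,
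$$m(x)\ge\frac{\omega(c,n)}{2|c-a|}\ge\max\Big(\frac n2,\ \frac1{2|c-a|}\Big). \tag{9}$$

We verify (4) by means of (2). Fix $b\in\mathbb R$, and let $x$ run through a sequence in $R$. The quantities $a,c,n$ vary with $x$.

If $\alpha_x(b)$ is bounded, then $n_x(b)$ takes finitely many values. So $\beta_x(b)$ is bounded, because
$$|\beta_x(b)|\le n_x(b)+\omega(b,n_x(b)).$$

Suppose that $\alpha_x(b)\to+\infty$. Eventually $\nu_x(b)=\alpha_x(b)$, so that $|\alpha_x(a)|\le\alpha_x(b)$ and $a\le b$. By passing to subsequences, it suffices to prove that $\beta_x(b)\to+\infty$ in each of three cases.

*Case 1: $\alpha_x(b)-\alpha_x(a)<1$.* Then $\beta_x(b)\ge\alpha_x(a)>\alpha_x(b)-1$.

*Case 2: $n$ is constant.* By (8),
$$\frac{|h(b)-h(a)|}{|h(c)-h(a)|}=\frac{|\alpha_x(b)-\alpha_x(a)|}{|\alpha_x(c)-\alpha_x(a)|}\ge\frac{\alpha_x(b)-n}{2n}\to+\infty.$$
The points $a,b,c$ stay in one set $K_j$, so $(b-a)/|c-a|\to+\infty$ by tameness. By (9), $\beta_x(b)\ge-n+(b-a)/(2|c-a|)$.

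*Case 3: $n\to\infty$ and $\alpha_x(b)-\alpha_x(a)\ge1$.* Eventually $b\in K_n$. Since $|\alpha_x(c)-\alpha_x(a)|\le2n$, the hypothesis of (7) holds. Together with (9), this gives $m(x)(b-a)\ge2n$. Hence $\beta_x(b)\ge n$.

The case $\alpha_x(b)\to-\infty$ is the same with signs reversed.

Finally, we compare the positive functions $f_2=m$ and $x_2$ on $R$. If $x_2$ is bounded, so is $x$. Then $m(x)=\beta_x(1)-\beta_x(0)$ is bounded, by what precedes. If $x_2\to+\infty$, we may assume that $n\to\infty$ or that $n$ is constant. In the latter case $|h(c)-h(a)|\le2n/x_2\to0$, so $|c-a|\to0$. In both cases (9) gives $m(x)\to+\infty$. □

**Corollary 2.** *Up to composition on the right with an invertible linear map, the bijections of $\mathbb R^2$ satisfying conditions (i)–(iii) of Theorem 2 are exactly the bijections which realize an admissible homeomorphism of $\mathbb R$. Every admissible homeomorphism is realized by such a bijection.*

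*Proof of Corollary 2:* Let $F=(f_1,f_2)$ satisfy (i). By (3) its rank is two, so after a linear change of variables $f_1\sim x_1$ and $f_2\sim x_2$. Lemma 2 gives (4) for some function $h$. Applied to $(f_1+tf_2)+(t'-t)f_2$, it also shows that $h(t')>h(t)$ when $t'>t$. The function $h$ is onto, because every $y$ corresponds to some $w$. It is admissible by Theorem 4.

Conversely, if a bijection realizes a homeomorphism $h$, then its inverse realizes $h^{-1}$. So (i) holds.

Now let $h$ be an admissible homeomorphism. Then $h^{-1}$ is admissible too, and there are maps $F$ and $G$ realizing $h$ and $h^{-1}$. Fix an injection $\iota:\mathbb R^2\to[0,1)^2$. Replace $F$ and $G$ by the bounded perturbations $\lfloor F\rfloor+\iota$ and $\lfloor G\rfloor+\iota$, where integer parts are taken coordinatewise. Both maps are now injective. The Schröder–Bernstein construction yields a bijection equal to $F$ on some set and to $G^{-1}$ on its complement. Relations (4) hold on both pieces, hence on $\mathbb R^2$. □

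**Remark 1.** Every increasing quasisymmetric homeomorphism of $\mathbb R$ is admissible. This includes the singular examples of Beurling and Ahlfors [3]. So (i) does not imply (iv) in dimension two, whereas (■) does hold there.

In the other direction, an admissible $h$ is quasisymmetric on some subinterval of every interval. Indeed, by Baire's theorem every interval contains a nondegenerate tame interval $I$. This interval is covered by the closed sets
$$\{b\in I:\ \forall a,c\in I,\ |b-a|<2|c-a|\Rightarrow|h(b)-h(a)|\le M|h(c)-h(a)|\},\qquad M\in\mathbb N.$$
One of them contains an interval. There $h$ is weakly quasisymmetric, hence quasisymmetric and Hölder continuous ([9, Chapters 10 and 11]). A homeomorphism which is Hölder continuous on no interval is therefore never realized.

Quasisymmetry plays a related role in the work of Crane and Short [6], who prove that it suffices for a circle homeomorphism to preserve the class of conical limit sets.

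### 3.2. Proof of the classification theorem.

**Lemma 4.** *Let $F$ be a preserver of rank two, and let $w_1\rhd y_1$, $w_2\rhd y_2$ with $y_1,y_2$ linearly independent. Then $W=N\oplus\mathbb Rw_1\oplus\mathbb Rw_2$.*

*Proof of Lemma 4:* The sum is direct by Lemma 2. If it is not all of $W$, there is a three-dimensional subspace $V$ containing $w_1,w_2$ with $V\cap N=\{0\}$. For $w\in V$ choose $y_w$ with $w\rhd y_w$. All these forms lie in the span of $y_1,y_2$. Take $u_1,u_2\in X$ with $y_i(u_j)=\delta_{ij}$, and let $D$ be the set of nonzero rational combinations of $u_1,u_2$.

For $u\in D$, the set $\{w\in V:y_w(u)\le0\}$ is a convex cone, by Lemma 2. It misses one of $\pm w_1,\pm w_2$, so some nonzero linear form $\xi_u$ on $V$ is nonpositive on it. Consequently, $y_w(u)$ has the sign of $\xi_u(w)$ whenever $\xi_u(w)\ne0$.

Any three forms $\xi_u,\xi_{u'},\xi_{u''}$ are linearly dependent. Otherwise $(y_w(u),y_w(u'),y_w(u''))$ would display all eight strict sign patterns, which the linear dependence of $u,u',u''$ forbids. So all the $\xi_u$ vanish at some $w_0\in V\setminus\{0\}$.

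Let $w\in V$ lie outside the countably many planes $\ker\xi_u$. Then $y_w$ and $y_{w+w_0}$ have the same nonzero sign at every point of $D$, and so are proportional. By Lemma 2, $y_{w_0}\in\mathbb Ry_w$. As $y_{w_0}\ne0$, this means that $y_w\in\mathbb Ry_{w_0}$. Such vectors $w$ span $V$, so Lemma 2 gives $y_1,y_2\in\mathbb Ry_{w_0}$, a contradiction. □

*Proof of Theorem 3:* Maps of the three types are preservers by Proposition 1, and so are maps equivalent to them.

Conversely, let $F$ be a preserver. If its rank is zero, then $F\sim0$. If its rank is at least three, Theorem 1 applies. Suppose that the rank is $d\in\{1,2\}$. Choose $w_i\rhd y_i$, $1\le i\le d$, with the $y_i$ linearly independent, and $u_j\in X$ with $y_i(u_j)=\delta_{ij}$. Put $Px=\sum_iy_i(x)u_i$. Whenever $w\rhd y$ we have $y\circ P=y$. Hence $F\sim F\circ P$. For $d=1$ this is type (b), with $\gamma(t)=F(tu_1)$.

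Let $d=2$. By Lemma 4, each $w$ is uniquely the sum of an element of $N$ and of $\xi_1(w)w_1+\xi_2(w)w_2$. By Lemma 2, if $w\rhd y$, then $y(u_i)$ has the sign of $\xi_i(w)$. Thus $\ker\xi_i=\mathcal B(F(\mathbb Ru_i))$, and Lemma 3 shows that $\xi_i$ is the evaluation at some $z_i\in Z$. It follows that
$$F-(w_1\circ F)z_1-(w_2\circ F)z_2$$
is bounded.

Put $f_i(x_1,x_2)=w_i(F(x_1u_1+x_2u_2))$. Then $f_i\sim x_i$. As in the proof of Corollary 2, Lemma 2 shows that $(f_1,f_2)$ realizes a strictly increasing function. This function is admissible by Theorem 4. So $F\circ P$ differs by a bounded map from a map of type (c). □

## 4. FINAL REMARKS

The completeness assumption cannot be dropped from Theorem 1. Let $Z$ be the subspace of finitely supported sequences in $\ell^2$, paired with $\ell^2$, and let $F:\ell^2\to Z$ move each point by at most one. Then $F$ is a preserver of infinite rank. By the uniqueness in Theorem 1, applied with target $\ell^2$, an operator equivalent to $F$ is a positive multiple of the identity. It cannot take its values in $Z$.

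Nonconvex test sets are also needed. A nonempty convex self-equilibrated subset of $\mathbb R^n$ is at finite Hausdorff distance from a linear subspace ([7, Remark 3]). Any odd Lipschitz map sends it to within finite Hausdorff distance of a symmetric set, hence to a self-equilibrated set. This applies to the positively homogeneous extension of any odd diffeomorphism of the sphere. Such an extension is equivalent to a linear map only when the diffeomorphism is induced by a linear map.

The bijections constructed in Corollary 2 are in general discontinuous. We do not know whether every admissible homeomorphism of $\mathbb R$ is realized by a homeomorphism of the plane.
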